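\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\la}{\lambda}
\newcommand{\Si}{\Sigma}
\newcommand{\Xt}{\tilde{X}}
\newcommand{\Yt}{\tilde{Y}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\sloppy

\title{A Short Proof of the Gaussian Communication-Key Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Satpathy and Cuff determined the single-letter tradeoff between
communication and secret key in secure source coding with causal
disclosure, when the source, the reconstruction and the leaked variable
are jointly Gaussian vectors. We give a shorter proof of all three cases
of their theorem, allowing singular covariances. In suitable coordinates,
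the correlated parts of the source and the reconstruction are one signal
observed in two independent white noises, whose variance ratio equals the
weight in the objective. The optimality of this signal as the auxiliary
variable then follows from the Pythagorean theorem and the non-negativity
of relative entropy. The formula for Wyner's common information of
Gaussian vectors is a special case.
\end{abstract}

\section{Introduction}

Secrecy in source coding can be measured by how well an eavesdropper is
able to act on what she observes \cite{yam}. In the causal disclosure
framework of Schieler and Cuff \cite{rdss}, a source $X^n$ is described at
rate $R$ to a receiver who produces $Y^n$, with the help of a secret key
of rate $R_0$. The eavesdropper sees the description, together with past
values of disclosures $D_x$ and $D_y$ of the source and the
reconstruction. The rates and the payoff $\Pi$ are governed by
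\begin{align}
R&\ge I(X;U,V),\label{sc1}\\
R_0&\ge I(D_x,D_y;V|U),\label{sc2}\\
\Pi&\le \min_{z(\cdot)}\E[\pi(X,Y,z(U))],\label{sc3}
\end{align}
under the Markov chain $D_x-X-(U,V)-Y-D_y$. Here $U$ is leaked to the
eavesdropper and $V$ is protected by the key.

Fixing $P_{X,Y,U}$ determines the bound \eqref{sc3} and leaves an
optimization over $V$. For Gaussian $P_{X,Y,U}$, Satpathy and Cuff
\cite{sc} showed that a Gaussian $V$ is optimal and found the tradeoff in
closed form. They treat an arbitrary $D_x$ when $D_y$ is absent, and the
two cases $(D_x,D_y)=(\emptyset,Y)$ and $(X,Y)$. Their theorem contains
the formula for Wyner's common information \cite{wyner} of Gaussian
vectors, whose scalar case is due to Xu, Liu and Chen \cite{xlc}. This
paper gives a new proof of that theorem.

The converse in \cite{sc} splits the problem into scalar ones by the chain
rule, bounds each by rate-distortion functions, relates the two
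distortions by the Cauchy-Schwarz inequality, and maximizes over the
remaining distortion by calculus. Other routes to Gaussian optimality are
known for related problems. An argument of Chen and Nair, reported in
\cite{lccv}, uses maximum entropy and the concavity of $\log\det$ to reduce
common information to an optimization over covariances. For identically
distributed pairs, Yu \cite{yu} handles such an optimization by a Schur
complement and an eigenvalue inequality. Sula and Gastpar \cite{sg1} use
the factorization of convex envelopes, which also covers a relaxed Markov
constraint. In each of these arguments, a finite-dimensional extremal
problem remains after the information inequalities have been applied.

Our approach leaves no such problem. The task is to minimize
$\mu I(X;V|U)+I(Y;V|U)$ for a weight $\mu>0$. We choose coordinates,
depending on $\mu$, in which the correlated parts of $X$ and $Y$ are
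\begin{equation}
S=G+\sqrt{\mu}\,Z_1,\qquad T=G+Z_2,\label{model}
\end{equation}
with $Z_1,Z_2$ independent standard Gaussian noises. For every competing
auxiliary, two estimation errors add up to the fixed quantity
$\E\|S-T\|^2$. This gives a bound on the objective which $V=G$ meets with
equality (Lemma~\ref{lem}). The argument is carried out on whole vectors,
and it treats the two non-trivial cases together, one of which is left to
the reader in \cite{sc}.

The closest precedent for Lemma~\ref{lem} is due to Yang and Chen
\cite{yc}, who showed that the input of two Gaussian channels with equal
noise variances attains the common information of their outputs. This is
the case $\mu=1$; another proof is in \cite{sg2}. The orthogonality
principle was already used for Gaussian common information in \cite{xlc},
the diagonalization is Hotelling's \cite{hot}, and our optimizer is that of
\cite{sc} up to scaling. What we add is the matching of the noise ratio to
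the weight, and the short converse that it allows.

\section{Notation}

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The notation
$A-B-C$ means that $A$ and $C$ are independent given $B$. If the
differential entropy $h(A)$ is finite, then $h(A|V)=h(A)-I(A;V)$, which may
be $-\infty$.

Covariance and cross-covariance matrices are written $\Si_X$ and
$\Si_{XY}$, and their conditional versions $\Si_{X|U}$ and $\Si_{XY|U}$.
For jointly Gaussian vectors the latter do not depend on the value of $U$.
The matrix $\Si^{-1/2}$ is the pseudoinverse of $\Si^{1/2}$.

\section{Main Result}

Let $X,Y,U\in\R^d$ be jointly Gaussian. We take their means to be zero,
and their covariances may be singular. An auxiliary $V$, on any alphabet,
is \emph{admissible} if $X-(U,V)-Y$. The disclosures are drawn from
$P_{D_x|X}P_{D_y|Y}$, independently of everything else. Let $\Reg$ be the
set of $(R,R_0)\in\R^2$ that satisfy \eqref{sc1}--\eqref{sc2} for some
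admissible $V$.

Let $\{\rho_{XU,i}\}_{i=1}^d$ be the singular values of
$\Si_X^{-1/2}\Si_{XU}\Si_U^{-1/2}$, and let $\{\rho_i\}_{i=1}^r$ be the
non-zero singular values of $\Si_{X|U}^{-1/2}\Si_{XY|U}\Si_{Y|U}^{-1/2}$.

\begin{theorem}[Satpathy and Cuff \cite{sc}]\label{thm}
In each of the following cases, every point of $\Reg$ is achieved by a $V$
that is jointly Gaussian with $(X,Y,U)$.
\begin{enumerate}
\item If $P_{D_x|X}$ is arbitrary and $D_y=\emptyset$, then $\Reg$ is given
by
\begin{equation}
R\ge I(X;U,Y),\qquad R_0\ge I(D_x;Y|U).\label{case1}
\end{equation}
\item If $D_x=\emptyset$ and $D_y=Y$, then $\Reg$ is the union over
$\la\in[0,\infty)$ of the quadrants $R\ge R(\la)$, $R_0\ge R_0(\la)$, where
\begin{align}
R(\la)&=\frac12\sum_{i=1}^d\log\frac{1}{1-\rho_{XU,i}^2}\nonumber\\
&\quad+\frac12\sum_{i=1}^r\log\frac{1}{1-a_i},\label{R}\\
R_0(\la)&=\frac12\sum_{i=1}^r\log\frac{1}{1-\rho_i^2/a_i},\label{K2}\\
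a_i&=\frac{(\la-1)\rho_i^2+\sqrt{4\la\rho_i^2+(1-\la)^2\rho_i^4}}{2\la}.
\label{a2}
\end{align}
\item If $D_x=X$ and $D_y=Y$, then $\Reg$ is the same union, with $R(\la)$
as in \eqref{R} and
\begin{align}
R_0(\la)&=\frac12\sum_{i=1}^r
\log\frac{1-\rho_i^2}{(1-a_i)(1-\rho_i^2/a_i)},\label{K3}\\
a_i&=\frac{\la\rho_i^2+\rho_i\sqrt{\la^2\rho_i^2+4(\la+1)}}{2(\la+1)}.
\label{a3}
\end{align}
\end{enumerate}
In cases 2 and 3, the corner $(R(\la),R_0(\la))$ minimizes $\la R+R_0$ over
$\Reg$ whenever $R(\la)<\infty$.
\end{theorem}

At $\la=0$, \eqref{a2} stands for its limit $a_i=1$. A quadrant with
$R(\la)=\infty$ is empty. The statement in \cite{sc} also averages over $U$
and sums over the zero singular values, neither of which changes the rates.

\subsection{Interpretation}

The formulas for $a_i$ can be read from \eqref{model}. Suppose that the
signal accounts for a fraction $a$ of the variance of $S_i$ and a fraction
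$b$ of the variance of $T_i$. The correlation is $\rho_i$ when
$ab=\rho_i^2$, and the noise ratio is $\mu$ when
\begin{equation}
\frac{b}{1-b}=\mu\,\frac{a}{1-a}.
\end{equation}
Eliminating $b$ leaves a quadratic in $a$, whose positive root is
\eqref{a2} for $\mu=\la$ and \eqref{a3} for $\mu=\la+1$. Equal noises give
the common information.

\begin{corollary}[\cite{sc}]
For jointly Gaussian $X,Y\in\R^d$,
\begin{equation}
\min_{V:\,X-V-Y}I(X,Y;V)=\frac12\sum_{i}\log\frac{1+\rho_i}{1-\rho_i},
\end{equation}
where the $\rho_i$ are the singular values of
$\Si_X^{-1/2}\Si_{XY}\Si_Y^{-1/2}$.
\end{corollary}

This is case 3 with constant $U$ and $\la=0$, where $a_i=\rho_i$. If some
$\rho_i=1$, both sides are infinite.

\section{Proof}

For admissible $V$ we have $(X,D_x)-(U,V)-Y$, so data processing gives
\begin{equation}
I(X;U,V)\ge I(X;U,Y)\label{dp}
\end{equation}
and $I(D_x;V|U)\ge I(D_x;Y|U)$. Both are equalities for $V=Y$, which proves
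case 1.

For the other two cases, the chain rule and admissibility give
\begin{align}
I(X;U,V)&=I(X;U)+I(X;V|U),\label{id1}\\
I(X,Y;V|U)+I(X;Y|U)&=I(X;V|U)+I(Y;V|U).\label{id2}
\end{align}
Thus, when $I(X;U,Y)<\infty$, the objective
$\la I(X;U,V)+I(D_x,D_y;V|U)$ differs by a constant from
\begin{equation}
\mu I(X;V|U)+I(Y;V|U),\label{obj}
\end{equation}
where $\mu=\la$ in case 2 and $\mu=\la+1$ in case 3.

\subsection{Diagonalization}

The residuals $X-\E[X|U]$ and $Y-\E[Y|U]$ are independent of $U$. Whiten
each on its range, and rotate both by the singular vectors of the resulting
cross-covariance matrix. This gives invertible linear changes of coordinates
\begin{equation}
(U,X)\leftrightarrow(U,\Xt,X'),\qquad (U,Y)\leftrightarrow(U,\Yt,Y'),
\end{equation}
with $\Xt,\Yt\in\R^r$. Each pair $(\Xt_i,\Yt_i)$ has unit variances and
correlation $\rho_i$, and these $r$ pairs, $X'$, $Y'$ and $U$ are mutually
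independent. Hence $I(X;Y|U)=-\frac12\sum_i\log(1-\rho_i^2)$. In the same
way, $I(X;U)$ is the first term of \eqref{R}.

If some $\rho_i$ or $\rho_{XU,i}$ equals $1$, then $\Reg$ is empty by
\eqref{dp}, and $R(\la)=\infty$ for all $\la$. If $r=0$, a constant $V$
minimizes both rates and gives the stated values. From now on we therefore
assume $r\ge1$ and $I(X;U,Y)<\infty$, so that $0<\rho_i<1$.

\subsection{Achievability Proof}

By the quadratic formula, $a_i$ in \eqref{a2} or \eqref{a3} is the solution
in $(\rho_i^2,1]$ of
\begin{equation}
\mu=\frac{\rho_i^2(1-a_i)}{a_i(a_i-\rho_i^2)}.\label{quad}
\end{equation}
On that interval the right side decreases continuously from $\infty$ to
$0$. So $a_i$ is continuous in $\la$ and tends to $\rho_i^2$ as
$\la\to\infty$. It equals $1$ only when $\mu=0$, and then the quadrant is
empty.

Let $\mu>0$ and $g_i=\mu a_i/(1-a_i)$. By \eqref{quad},
\begin{equation}
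\frac{g_i}{g_i+\mu}=a_i,\qquad \frac{g_i}{g_i+1}=\frac{\rho_i^2}{a_i}.
\label{frac}
\end{equation}
Take $G\sim\No(0,\diag(g_1,\dots,g_r))$ and $Z_1,Z_2\sim\No(0,I_r)$,
independent of each other and of $(U,X',Y')$, and define $S,T$ by
\eqref{model}. The product of the two fractions in \eqref{frac} is the
squared correlation of $S_i$ and $T_i$. This correlation is therefore
$\rho_i$, and we may identify
\begin{equation}
S_i=\sqrt{g_i+\mu}\,\Xt_i,\qquad T_i=\sqrt{g_i+1}\,\Yt_i.\label{ST}
\end{equation}
Given $(U,G)$, the vector $X$ is a function of $(Z_1,X')$ and $Y$ is a
function of $(Z_2,Y')$. So $V=G$ is admissible, and it is jointly Gaussian
with $(X,Y,U)$. By \eqref{frac},
\begin{align}
I(X;G|U)&=I(S;G)=\frac12\sum_{i=1}^r\log\frac{1}{1-a_i},\label{IS}\\
I(Y;G|U)&=I(T;G)=\frac12\sum_{i=1}^r\log\frac{1}{1-\rho_i^2/a_i}.\label{IT}
\end{align}
With \eqref{id1}--\eqref{id2}, this shows that $G$ achieves
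$(R(\la),R_0(\la))$ in both cases.

\subsection{Converse Proof}

The converse rests on the following lemma, in which the signal need not be
Gaussian.

\begin{lemma}\label{lem}
Let $\mu>0$, $S=G+\sqrt\mu\,Z_1$ and $T=G+Z_2$, where $G,Z_1,Z_2\in\R^r$
are independent, $\E\|G\|^2<\infty$ and $Z_1,Z_2\sim\No(0,I_r)$. If
$S-V-T$, then
\begin{equation}
\mu I(S;V)+I(T;V)\ge\mu I(S;G)+I(T;G).
\end{equation}
\end{lemma}

\begin{proof}
As $h(S)$ and $h(T)$ are finite, we must show that $V=G$ maximizes
$\mu h(S|V)+h(T|V)$. Let $W=\E[T|V]$. The relative entropies of $P_{S|V}$
from $\No(W,\mu I_r)$ and of $P_{T|V}$ from $\No(W,I_r)$ are non-negative.
Averaged over $V$, this says that
\begin{align}
\mu h(S|V)&\le\tfrac{\mu r}{2}\log(2\pi\mu)+\tfrac12\E\|S-W\|^2,\label{g1}\\
h(T|V)&\le\tfrac{r}{2}\log(2\pi)+\tfrac12\E\|T-W\|^2.\label{g2}
\end{align}
By the Markov chain, $W=\E[T|S,V]$. Hence $T-W$ is orthogonal to $S-W$, and
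\begin{equation}
\E\|S-W\|^2+\E\|T-W\|^2=\E\|S-T\|^2.
\end{equation}
So the sum of the right sides of \eqref{g1} and \eqref{g2} does not depend
on $V$. For $V=G$ we have $W=G$, both relative entropies vanish, and both
bounds are equalities.
\end{proof}

Let $V$ be admissible, let $\mu>0$, and take $S,T$ from \eqref{ST}. They
are functions of $(U,X)$ and $(U,Y)$ respectively, so $S-(U,V)-T$. They are
also independent of $U$, so
\begin{equation}
I(X;V|U)\ge I(S;U,V),\quad I(Y;V|U)\ge I(T;U,V).
\end{equation}
Lemma~\ref{lem}, with $(U,V)$ in place of $V$, and \eqref{IS}--\eqref{IT}
now show that $G$ minimizes \eqref{obj}. That is, every $(R,R_0)\in\Reg$
satisfies
\begin{equation}
\la R+R_0\ge\la R(\la)+R_0(\la)\quad\text{for all }\la>0.\label{line}
\end{equation}

It remains to place $(R,R_0)$ in one of the quadrants. The function
$R_0(\la)$ is continuous on $[0,\infty)$, and it tends to infinity because
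$a_i\to\rho_i^2$. Since $R(\la)\ge0$, letting $\la\downarrow0$ in
\eqref{line} gives $R_0\ge R_0(0)$. Hence there is a largest $\la^*$ with
$R_0\ge R_0(\la^*)$. For $\la>\la^*$ we have $R_0<R_0(\la)$, so
\eqref{line} forces $R>R(\la)$. Letting $\la\downarrow\la^*$ gives
$R\ge R(\la^*)$. This completes the proof of Theorem~\ref{thm}.
\hfill$\square$

\end{document}
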